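# Labeling by Counting: the Deterministic Complexity of Subset Queries

Claude

*Autonomous unpublished manuscript*

**Keywords:** distributed labeling, query complexity, theory

## Abstract

A teacher who is shown a batch of instances can report how many classes it contains without naming any of them. We study how many such teachers a deterministic algorithm needs in order to partition $n$ instances into their classes, when each teacher sees at most $l$ instances. For a single round of queries, no subquadratic algorithm was known, and for unrestricted $l$ no superlinear lower bound was known. We show that the answer is $\Theta(n^2/l)$ for every $l\le n/\log^6 n$ and every number of classes $c\ge3$. For unrestricted $l$ it lies between $\Omega(n\log n)$ and $O(n\log^2 n)$, which answers the deterministic case of a question of Black, Lee, Mazumdar and Saha. For every fixed number of rounds $r\ge2$ and fixed $c\ge r+2$, the answer is $\Theta(n+n^{1+\varepsilon}/l^{2-\varepsilon})$, where $\varepsilon=1/(2^r-1)$. This improves both the best known algorithm and the best known lower bound by powers of $l$.

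## 1 Introduction

Large data sets are labeled by many teachers, each of whom sees a small part of the data. These teachers need not agree on names for the classes. Gilad-Bachrach, Bar-Hillel and Ein-Dor (2009) showed how their local labelings can nevertheless be joined into a global one. They used two devices: *contracting* instances found to be equivalent, and adding *representatives* of the classes to each batch. They also bounded the necessary labor by counting the teachers who must see a single instance.

We take up the joining of local labelings for a weaker kind of teacher, who reports only the number of classes in the batch. Such a report is known as a *subset query* or a *rank query*. Since people answer slowly, it is desirable to prepare all batches in advance, or in a few rounds. It is also desirable that the same batches work for every possible labeling, as they do in combinatorial group testing. The known efficient one-round methods lack this guarantee: they succeed with high probability on each fixed labeling.

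Our approach has two steps. We first use contraction to build one labeling teacher out of a nearly linear number of counting teachers. We then send the locally labeled batches to further teachers, together with small sets of representatives. Counting the teachers who must see one instance shows that the result is optimal.

### 1.1 Relevant literature

Chakrabarty and Liao (2024) gave a deterministic adaptive algorithm with $O(n)$ subset queries. It repeatedly merges two sets that each contain at most one instance per class. Subset queries then count the edges of a hidden matching, as in the work of Grebinski and Kucherov (2000).

Black, Lee, Mazumdar and Saha (2024) introduced the one-round problem and gave randomized algorithms with $n\,\mathrm{polylog}\,n$ queries. They observed that merging appears to need adaptivity, since duplicates must be discarded first. In their Section 1.3 they asked whether $O(n)$ queries suffice in one round, and noted that this is unknown even for deterministic algorithms. To our knowledge, the best deterministic one-round algorithm was to query all pairs. Our first algorithm also merges, but it keeps the duplicates.

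Black, Mazumdar and Saha (2025) studied $r$ rounds and batches of size $l$. Write $\varepsilon=1/(2^r-1)$. For fixed $r$ and $c\ge r+2$, they proved that pair queries have deterministic complexity $\Theta(n^{1+\varepsilon})$. For subset queries they gave a *deterministic* lower bound of $\Omega(n+n^{1+\varepsilon}/l^2)$, and a *randomized* algorithm that attains it up to logarithmic factors. Chakrabarty, Dudeja and Saulpic (2026) showed that randomization changes the round complexity substantially. The deterministic complexity for general $l$ therefore remained open.

Section 4 follows the recursion and the Turán argument of Black et al. (2025), with a new reduction step and a new last round. Our lower bounds use the signs of a null vector, as in Seymour's (1974) work on two-colouring hypergraphs. Lemma 1 uses the Littlewood–Offord argument (Erdős, 1945).

### 1.2 The labeling-by-counting problem

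A set $X$ of $n$ instances has an unknown partition $P$ into at most $c$ classes. A query is a set $Q\subseteq X$ with $|Q|\le l$, where $2\le l\le n$. Its answer $\#_P(Q)$ is the number of classes that meet $Q$. An $r$-round algorithm asks $r$ families of queries, each depending only on the answers to earlier families, and then outputs $P$.

**Definition 1.** $q_r(n,c,l)$ is the smallest worst-case number of queries made by a deterministic $r$-round algorithm that is correct on every partition into at most $c$ classes.

A family of queries *resolves* a set $U$ if any two partitions with the same answers induce the same partition of $U$. Here the number of classes is unrestricted.

Only queries are counted. We obtain our query families by the probabilistic method, and a deterministic algorithm can find them by exhaustive search. Logarithms are to base 2.

### 1.3 Main results

Section 2 gives two one-round algorithms. The *block contraction algorithm* uses $O(n\log^2n)$ queries of unrestricted size. The *block representatives algorithm* uses $O(n^2/l+n\log^6n)$ queries of size at most $l$. Section 3 proves the lower bounds $n(n-1)/l$ and $\Omega(n\log n)$. Hence, uniformly in $c\ge3$,

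$$q_1(n,c,l)=\Theta(n^2/l)\qquad\text{for all } 2\le l\le n/\log^6n .$$

For example, at $l=\sqrt n$ the deterministic complexity is $\Theta(n^{3/2})$, while the randomized complexity is nearly linear.

Section 4 allows several rounds. For fixed $r\ge2$ and $c\ge r+2$ we prove

$$q_r(n,c,l)=\Theta\!\left(n+\frac{n^{1+\varepsilon}}{l^{\,2-\varepsilon}}\right)\qquad\text{for all } 2\le l\le n .$$

For fixed $2\le c\le r+1$ the answer is $\Theta(n)$, by removing one class per round (Reyzin and Srivastava, 2007).

## 2 Query-efficient algorithms

Both algorithms compare two sets $U,V$ whose own partitions are known. Suppose that each has at most $m$ instances. They need not be disjoint.

Let $M_P$ be the matrix whose rows are the classes $A$ induced on $U$ and whose columns are the classes $B$ induced on $V$. Set $M_P(A,B)=1$ if $A$ and $B$ lie in the same class of $P$, and $0$ otherwise. For $S\subseteq U$ and $T\subseteq V$, let the zero-one vectors $u,v$ indicate the classes that $S$ and $T$ meet. Then

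$$\#_P(S\cup T)=\#_P(S)+\#_P(T)-u^{\top}M_P\,v. \tag{1}$$

Suppose $P$ and $P'$ agree on $U$ and on $V$, and put $E=M_P-M_{P'}$. The query $S\cup T$ distinguishes them exactly when $u^\top Ev\ne0$. Each row and each column of $E$ has at most one entry $+1$ and at most one entry $-1$.

A nonempty set $A$ has *level* $j$ if $m2^{-j}<|A|\le m2^{1-j}$. Thus $1\le j\le\log m+1$. A *sample at rate $j$* includes each instance independently with probability $2^{j-2}/m$. For $0\le d<j$, a sample at rate $j-d$ meets a set of level $j$ with probability in

$$[\,2^{-d}/5,\ 1/2\,]. \tag{2}$$

An *$(i,j)$-query* is $S\cup T$, where $S\subseteq U$ and $T\subseteq V$ are independent samples at rates $i$ and $j$. All coordinates of $u$ and $v$ are then independent. If $E(A,B)\ne0$, where $A$ has level $i$ and $B$ has level $j$, then an $(i,j)$-query satisfies

$$\Pr[u^\top Ev\ne0]\ge1/25. \tag{3}$$

Indeed, given the other coordinates of $v$, at most one value of $v_B$ makes $(Ev)_A$ vanish. Given $v$ with $(Ev)_A\neq0$ and the other coordinates of $u$, at most one value of $u_A$ makes $u^\top Ev$ vanish. Now apply (2) twice.

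### 2.1 The block contraction algorithm

The first algorithm labels small blocks locally and then contracts equivalent classes of neighboring blocks. The queries for each contraction must be chosen before the local labels are known.

> **Algorithm 1: block contraction**
>
> **Input:** a set of $n$ instances. **Output:** its partition.
>
> 1. Halve the set recursively, obtaining a balanced binary tree of blocks.
> 2. For all sibling blocks $U,V$ at once, ask the queries of Lemma 1.
> 3. Proceed from the leaves to the root. Given the partitions of $U$ and $V$, find the matching of their classes that fits the answers, and contract the matched classes.

**Theorem 1.** *Every set of $n$ instances is resolved by $O(n\log^2n)$ of its subsets.*

The theorem rests on the following lemma, which handles a single contraction step.

**Lemma 1.** *Let $U,V$ be disjoint sets of size at most $m$, where $m\ge2$. There are $O(m\log m)$ subsets of $U\cup V$ that distinguish every two different partitions of $U\cup V$ that agree on $U$ and on $V$.*

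**Proof.** Choose a large constant $j_0$, and then a constant $K$ that is large in terms of $j_0$. For each pair of rates $(i,j)$, draw $\lceil Km/\min(i,j)^2\rceil$ independent $(i,j)$-queries. This gives $O(m\log m)$ queries in total.

The *witness* of two partitions is the nonempty set of nonzero entries $(A,B,\pm1)$ of their matrix $E$. It determines which queries distinguish them. Put $w(A)=|A|\cdot\mathrm{level}(A)$. The *weight* $W$ of a witness is the sum of $w(A)+w(B)$ over its entries.

If sets of size $a$ have level $j$, then $U$ has at most $(em/a)^a\le2^{3ja}$ such subsets. Hence $\sum_{\emptyset\ne A\subseteq U}2^{-6w(A)}\le1/7$, and likewise for $V$. Summing over all possible witnesses gives

$$\sum 2^{-6W}\le e^{2/49}-1<1 .$$

It therefore suffices to show that a fixed witness escapes all queries with probability at most $2^{-6W}$.

By symmetry, assume that the terms $w(B)$ contribute at least half of $W$. Let $m_j$ be the total size of the classes of level $j$ whose columns are nonzero. Then $W\le4\sum_j jm_j$. Call a level $j$ *crowded* if $j\ge j_0$ and it has at least $2^{0.9j}$ nonzero columns. Every other level satisfies $m_j=O(m2^{-0.1j})$.

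*Case 1: no level is crowded.* Let $j$ be the smallest level of a nonzero column. Then

$$W=O\Big(m\sum_{j'\ge j}j'2^{-0.1j'}\Big)=O(m/j^2).$$

Inequality (3) applies to at least $Km/j^2$ queries, which suffices for large $K$.

*Case 2: some level is crowded.* Let $j$ be the largest crowded level. Since $\sum_{j'}m_{j'}\le m$, we have $W=O(mj)$. Choose a nonzero entry in each nonzero column of level $j$. If the rows of these entries have at least $2^{0.4j}$ different levels, then (3) applies to at least $2^{0.4j}Km/j^2\ge Kmj$ queries, which again suffices.

Otherwise, at least $2^{0.5j}$ of the entries lie in rows of a single level $i$. A row contains at most two nonzero entries, and its support meets the supports of at most two other rows. We can therefore select $\kappa\ge2^{0.5j}/6$ rows of level $i$ with disjoint supports, each having a nonzero entry in a column of level $j$. These rows are disjoint subsets of $U$, so $2^i>\kappa$, and hence $i>0.1j+1$.

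Consider an $(i-d,j-d')$-query with $0\le d,d'\le0.1j$, and put $\theta=2^{-0.1j}/5$. For each selected row $A$, write $u_A=\xi_A\eta_A$. Here $\eta_A$ is a fair bit and $\xi_A$ is an independent bit with mean $2\Pr[u_A=1]$. Call $A$ *active* if $\xi_A=1$ and $(Ev)_A\ne0$. By (2) and the disjointness of the supports, the selected rows are active independently, each with probability at least $\theta^2$.

Let $Z$ be the number of active rows, and condition on everything except their bits $\eta_A$. Then $u^\top Ev$ is a constant plus a signed sum of $Z$ fair bits. It vanishes with probability at most $\binom{Z}{\lfloor Z/2\rfloor}2^{-Z}\le(Z+1)^{-1/2}$. Since $Z$ dominates a binomial variable with parameters $\kappa$ and $\theta^2$,

$$\Pr[u^\top Ev=0]\le\Big(\mathbb E\,\frac1{Z+1}\Big)^{1/2}\le(\kappa\theta^2)^{-1/2}\le2^{-0.1j}.$$

There are at least $(0.1j)^2\cdot Km/j^2=Km/100$ such queries. The witness escapes them all with probability at most $2^{-Kmj/1000}$, which is at most $2^{-6W}$ for large $K$. ∎

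**Proof (of Theorem 1).** By Lemma 1 and induction from the leaves, every block of Algorithm 1 is resolved. Each of the $O(\log n)$ layers of the tree uses $O(n\log n)$ queries. ∎

Splitting $X$ into parts of size at most $\lfloor l/2\rfloor$ and resolving the union of every two parts gives $q_1(n,c,l)=O((n^2/l)\log^2l)$. The next algorithm removes the logarithms.

### 2.2 The block representatives algorithm

We now label only a few blocks locally, and send them to teachers together with random representatives. The reason this works is as follows. Suppose two candidate partitions disagree about whether $x$ belongs with $A$ or with $A'$, and agree elsewhere. A resolved block containing $x$ cannot contain a member of $A\cup A'$, since its local labels would settle the disagreement. The whole block can therefore stand in for $x$, and a single query tests all its members at once.

In the algorithm, $N$ is sufficiently large, $\lambda=\log N$, $h=\lceil\lambda^3\rceil$, $g=g(N)=\lceil\lambda^6\rceil$, and $K$ is a large constant. Levels and rates are defined with $m=N$. All random choices are made once and then fixed.

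> **Algorithm 2: block representatives**
>
> **Input:** a set of $N$ instances. **Output:** its partition.
>
> 1. Draw $\lceil100g\lambda^4\rceil$ blocks, each including every instance independently with probability $1/g$. Ask the queries of Theorem 1 in each block.
> 2. For each pair of rates $(i,j)$, ask $\lceil KNg/\lambda^2\rceil$ queries. Each is an $(i,j)$-query on two independent, uniformly chosen blocks.
> 3. Ask $N$ queries, each including every instance independently with probability $g^{-3}$.
> 4. For each power of two $1\le t\le2N/g$, ask $\lceil KNg/\sqrt t\rceil$ queries $U\cup T$. Here $U$ is a uniformly chosen block and $T$ consists of $t$ independent uniform instances, the representatives.
> 5. Output the partition that fits all the answers.

**Theorem 2.** *For all $c$ and $l$, we have $q_1(n,c,l)=O(n^2/l+n\log^6n)$.*

We first treat one particular batch size.

**Lemma 2.** *For large $N$, the choices in Algorithm 2 can be fixed so that it resolves the $N$ instances with $O(Ng)$ queries, each of size at most $4N/g$.*

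**Proof.** With probability $1-o(1)$, the blocks have the following properties.

- **(B1)** Every block has at most $2N/g$ instances.
- **(B2)** Every set of $w\le g$ instances meets at least a fraction $w/(4g)$ of the blocks.
- **(B3)** Whenever $x\in D$ and $|D|\le h$, at least a fraction $1/(4g)$ of the blocks intersect $D$ in exactly $\{x\}$.

All three follow from Chernoff bounds. A block meets a given $w$-set with probability at least $w/(2g)$, so (B2) fails for that set with probability at most $e^{-6\lambda^4w}$. There are at most $N^w$ such sets. Similarly, (B3) fails for a given $(x,D)$ with probability at most $e^{-6\lambda^4}$, and there are at most $N^{h+1}\le2^{2\lambda^4}$ choices. Fix blocks with these properties.

Step 1 uses $O(g\lambda^4\cdot(N/g)\lambda^2)=O(Ng)$ queries, and each of the other steps uses $O(Ng)$. The size bound follows from (B1) for steps 1, 2 and 4. It holds with probability $1-o(1)$ for step 3.

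We show that with probability $1-o(1)$, all pairs $P\ne P'$ are distinguished simultaneously. A *conflict* is a pair of instances that share a class in exactly one of $P,P'$. By step 1, we may assume that no block contains a conflict. Let $\varphi$ be the fraction of ordered pairs of blocks $(U,V)$ for which some $x\in U$ conflicts with some $y\in V$.

*Many conflicts.* Suppose $\varphi\ge h/(16g)$. Each pair of blocks counted by $\varphi$ has a nonzero matrix $E$, so (3) applies to it for some pair of rates. Thus step 2 fails to distinguish $P$ from $P'$ with probability at most

$$\exp\Big(-\frac{\varphi}{25}\cdot\frac{KNg}{\lambda^2}\Big)\le\exp(-KN\lambda/400).$$

There are at most $2^{2N\lambda}$ pairs of partitions, so a union bound disposes of this case.

*Few conflicts.* Now suppose $\varphi<h/(16g)$. This has two consequences.

First, fewer than $h$ instances have $g$ or more conflicts. Otherwise, by (B2), $h$ such instances meet a fraction $h/(4g)$ of the blocks. Each of those blocks conflicts with at least a quarter of all blocks, again by (B2). This gives $\varphi\ge h/(16g)$.

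Second, there are no $8g^2$ disjoint conflicts. Otherwise, orient them and divide them into $8g$ groups of size $g$. The tails of each group meet at least a quarter of the blocks. Hence at least an eighth of the blocks meet at least an eighth of the groups' tail sets, and so contain at least $g$ tails. For each such block, the corresponding heads meet at least a quarter of the blocks. This gives $\varphi\ge1/32$, a contradiction.

Let $D$ be a smallest set meeting every conflict. Then $1\le|D|\le16g^2$, and $P,P'$ agree outside $D$. For $x\in D$, let $A_x$ and $A'_x$ be the parts outside $D$ of the classes of $x$ in $P$ and $P'$. Each is either empty or a class of the common partition outside $D$.

By minimality, $x$ has a conflict outside $D$, so $A_x\ne A'_x$. These sets are therefore disjoint, and their union is the nonempty set of instances outside $D$ that conflict with $x$. We will use the following observation:

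$$Q\cap D=\{x\}\text{ and }Q\text{ meets exactly one of }A_x,A'_x\ \Longrightarrow\ \#_P(Q)\ne\#_{P'}(Q). \tag{4}$$

*Case 1: some $x\in D$ has fewer than $g$ conflicts.* Choose $y\in A_x\cup A'_x$. By (4), it suffices to have a query that contains $x,y$ and avoids the rest of $D\cup A_x\cup A'_x$, a set of at most $17g^2$ instances. A query of step 3 does so with probability at least $g^{-6}/2$. There are $N^{O(g^2)}$ requirements of this form, and each fails with probability at most $\exp(-Ng^{-6}/2)$. With probability $1-o(1)$, all are met.

*Case 2: every $x\in D$ has at least $g$ conflicts.* Then $|D|<h$. Fix $x\in D$, and let $A$ be the larger and $A'$ the smaller of $A_x,A'_x$. We have $|A|\ge(g-h)/2\ge g/4$.

Put $a=\max(|A'|,\lceil g/4\rceil)$, so that $a\le|A|$ and $a\le N/2$. Choose $A_0\subseteq A$ of size $a$, and a power of two $t$ with

$$\frac N{4a}<t\le\frac N{2a}.$$

Then $1\le t\le2N/g$. Call a query $U\cup T$ of step 4, with this $t$, *good* if $U\cap D=\{x\}$ and $T$ avoids $A'\cup D$ and meets $A_0$. Since $U$ contains $x$ and contains no conflict, it avoids $A\cup A'$. Hence a good query satisfies (4).

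As $|A'\cup D|\le1.1a$, the set $T$ avoids $A'\cup D$ with probability at least $0.45$. Conditioned on this, it meets $A_0$ with probability at least $1-e^{-1/4}$. Together with (B3), this shows that a query is good with probability at least $1/(48g)$. The probability that none is good is at most $\exp(-KN/(48\sqrt t))$.

Goodness depends on the partitions only through the sets $\{x\},D,A',A_0$, each of size at most $N/(2t)$. The number of choices for these sets is at most

$$(2et)^{2N/t}\le\exp(4N/\sqrt t).$$

For large $K$, a union bound over these choices and over $t$ completes the proof. ∎

**Proof (of Theorem 2).** Let Lemma 2 hold for $N\ge N_0$. If $l<4N_0$, query all pairs. Otherwise, let $N$ be the largest integer in $[N_0,n]$ with $4N/g(N)\le l$. If $N=n$, Lemma 2 gives $O(n\log^6n)$ queries.

If $N<n$, maximality gives $g(N)<8N/l$. Split $X$ into $O(n/N)$ parts of size at most $\lfloor N/2\rfloor$. Apply Lemma 2 to the union of every two parts, padded to size $N$. This determines the relation between every two instances, using $O((n/N)^2Ng(N))=O(n^2/l)$ queries. ∎

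## 3 The optimal number of queries

We now show that Algorithm 2 cannot be improved by more than a constant factor, and that linearly many queries never suffice. Both bounds concern the teachers who see one fixed instance.

**Theorem 3.** *Let $c\ge3$. Every correct deterministic one-round algorithm places each instance in at least $n-1$ queries. Consequently, $q_1(n,c,l)\ge n(n-1)/l$.*

**Theorem 4.** *For $c\ge3$ and every $l$, we have $q_1(n,c,l)\ge(1/16-o(1))\,n\log n$.*

The following lemma supplies the ambiguous partitions for both proofs.

**Lemma 3.** *Let $A,B\subseteq X\setminus\{x\}$ be disjoint and not both empty. If every query containing $x$ meets both or neither of $A,B$, then two different partitions into at most three classes have the same answers.*

**Proof.** Let $Z$ consist of the remaining instances other than $x$. Compare $(A\cup\{x\},B,Z)$ with $(A,B\cup\{x\},Z)$, omitting empty classes. These partitions differ, but they agree on $X\setminus\{x\}$. In a query that meets both $A$ and $B$, the instance $x$ adds no class in either partition. In a query that meets neither, it adds one class in both. ∎

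**Proof (of Theorem 3).** Suppose $x$ lies in fewer than $n-1$ queries. Consider the equations

$$\sum_{y\in Q\setminus\{x\}}v_y=0,\qquad\text{one for each query }Q\ni x. \tag{5}$$

They have a nonzero solution $v\in\mathbb R^{X\setminus\{x\}}$. The sets $A=\{y:v_y>0\}$ and $B=\{y:v_y<0\}$ satisfy Lemma 3, which contradicts correctness. Hence the query sizes sum to at least $n(n-1)$. ∎

Querying all pairs also has total size $n(n-1)$. Larger batches therefore reduce the number of teachers but cannot reduce their total labor.

**Proof (of Theorem 4).** We may assume that there are at most $n^2$ queries, all nonempty. Let $d_x(s)$ be the number of queries of size at most $s$ that contain $x$. We claim that

$$d_x(s)>s/8\qquad\text{whenever }6\log n\le s\le n. \tag{6}$$

Suppose instead that $d=d_x(s)\le s/8$ for such an integer $s$. Impose (5) only for these $d$ small queries. The solution space has codimension at most $d$, so the set $Z$ of coordinates that vanish identically on it has size at most $d$. Choose a solution $v$ that vanishes only on $Z$.

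For each small query $Q\ni x$, either $Q\setminus\{x\}\subseteq Z$, or $v$ takes both signs on $Q\setminus\{x\}$. In the latter case, mark one instance of each sign. Put the marked instances in $A$ or $B$ according to their signs. Assign each unmarked instance outside $Z\cup\{x\}$ to $A$ or $B$ by a fair coin.

Every small query containing $x$ now meets both or neither of $A,B$. Every larger query contains at least $s-3d\ge s/2$ randomly assigned instances. The probability that some larger query misses $A$ or $B$ is at most $n^22^{1-s/2}<1$. Also $A\cup B\ne\emptyset$. Lemma 3 gives a contradiction, proving (6).

Summing over powers of two $s$ in the range of (6), we obtain

$$\Big(\frac18-o(1)\Big)\log n\le\sum_s\frac{d_x(s)}s\le\sum_{Q\ni x}\frac2{|Q|}.$$

Summed over all $x$, the right side is twice the number of queries. ∎

## 4 Labeling in several rounds

So far all teachers have worked simultaneously. We now allow $r\ge2$ rounds. An early round then has an easier task: it need only find representatives of all classes, and the other instances can be labeled later. Put $\varepsilon=1/(2^r-1)$ and $q=n+n^{1+\varepsilon}/l^{2-\varepsilon}$.

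> **Algorithm 3: iterated representatives**
>
> **Input:** a set $Y_0=X$ with at most $c$ classes. **Output:** its partition.
>
> 1. For rounds $i=1,\dots,r-1$:
>    - Split $Y_{i-1}$ into $\beta=\lceil|Y_{i-1}|/\lfloor l/2\rfloor\rceil$ blocks of size at most $\lfloor l/2\rfloor$.
>    - Form groups of $\lceil q/\beta\rceil$ blocks, with the last group possibly smaller.
>    - Find representatives of each group by Lemma 4, and let $Y_i$ be their union.
> 2. In round $r$, resolve $Y_{r-1}$ by Theorem 2. In the same round, compare each discarded instance with every representative of the group from which it was discarded, using pair queries.
> 3. Propagate the labels from $Y_{r-1}$ back to $Y_0$.

Every discarded instance has a classmate among those representatives, so the algorithm is correct.

**Theorem 5.** *Fix $r\ge2$ and $c\ge r+2$. For all $2\le l\le n$,*

$$\max\Big(n-1,\ \frac{n^{1+\varepsilon}}{2l^{2-\varepsilon}}\Big)\le q_r(n,c,l)=O_{r,c}\Big(n+\frac{n^{1+\varepsilon}}{l^{2-\varepsilon}}\Big).$$

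The reduction step uses just one query for each pair of blocks.

**Lemma 4.** *Let a group of $m$ instances consist of $\gamma$ blocks of size at most $l/2$. One round of at most $m+\gamma^2$ queries finds at most $c^2$ instances of the group that represent all its classes.*

**Proof.** Order each block and query all its prefixes. The positions where the answer increases give one representative of each class in that block. Also query the union of every two blocks.

Let $z_U\in\{0,1\}^c$ indicate the classes present in block $U$. The answers give the Gram matrix of these vectors:

$$\langle z_U,z_V\rangle=\#_P(U)+\#_P(V)-\#_P(U\cup V).$$

The rows of a real Gram matrix have the same linear dependencies as the underlying vectors. We can therefore find at most $c$ blocks whose vectors span all the $z_U$. A class absent from these blocks is absent from the entire group. Return the representatives of these blocks. ∎

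**Proof (of Theorem 5).** *Upper bound.* Each early round of Algorithm 3 uses at most $n+\beta\lceil q/\beta\rceil\le3q$ queries. It forms at most $\beta^2/q+1$ groups, so

$$|Y_i|=O_c\Big(\frac{|Y_{i-1}|^2}{ql^2}+1\Big).$$

By induction, $|Y_i|=O_{r,c}(m_i+1)$, where $m_i=ql^2\big(n/(ql^2)\big)^{2^i}$. The definition of $q$ gives $(ql^2)^{2^r-1}\ge l\,n^{2^r}$, and hence $m_{r-1}^2\le ql$.

We also have $m_{r-1}\le m_1\le n/l^2$. Together these inequalities give $m_{r-1}^5\le q^2n\le q^3$. Both terms in Theorem 2 are therefore $O_{r,c}(q)$ when it is applied to $Y_{r-1}$. The pair queries add at most $c^2n$.

*Lower bound.* Consider a correct algorithm that makes at most $p$ queries. There are $2^{n-1}$ partitions into at most two classes, and on these each query has at most two possible answers. Hence $p\ge n-1$. Put $H=2pl^2$.

An adversary constructs sets $X=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_{r-1}$. In round $i<r$, join two instances of $Y_{i-1}$ if they occur together in a query of that round. This graph has at most $pl^2/2$ edges. By Turán's theorem, a graph with $m$ vertices and $e$ edges has an independent set of size at least $m^2/(m+2e)$. Since $n\le pl^2$, there is an independent set $Y_i$ with

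$$|Y_i|\ge|Y_{i-1}|^2/H.$$

The adversary declares $Y_{i-1}\setminus Y_i$ to be one class. Each query of round $i$ contains at most one instance of $Y_i$. Its answer is thus determined, however $Y_i$ is later divided into new classes.

After $r-1$ rounds, at least three classes remain available. Every partition of $Y_{r-1}$ into at most three new classes fits all answers so far. The last-round queries, restricted to $Y_{r-1}$, must distinguish these partitions.

Write $m=|Y_{r-1}|$. Theorem 3 gives $m(m-1)\le pl$, so $m^2\le2pl=H/l$. On the other hand, $m\ge H(n/H)^{2^{r-1}}$. It follows that $H^{2^r-1}\ge l\,n^{2^r}$, which is the claimed bound on $p$. ∎

Consider teachers who report the entire partition of their batch. For fixed $r$ and $c\ge r+2$, their deterministic complexity is $\Theta(n/l+n^{1+\varepsilon}/l^2)$ (Black et al., 2025). In the range where $n^{1+\varepsilon}/l^2\ge n$, reporting only a count therefore costs a factor $\Theta(l^\varepsilon)$.

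## 5 Conclusions and further research

We have determined the deterministic complexity of subset queries up to constant factors in two settings. The first is one round, with any number of classes and any batch size up to $n/\log^6n$. The second is any fixed number of rounds $r\ge2$, with a fixed number of classes and any batch size. In one round, unrestricted batches make the complexity nearly linear, but never linear.

Three questions remain. For the largest batches our one-round bounds do not match; at $l=n$ they differ by a factor of $\log n$. For $r\ge2$, we have not determined the dependence on a growing number of classes. Finally, our one-round query families are not explicit, and we decode them by exhaustive search. It would be useful to attain the same bounds with polynomial-time construction and decoding.
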